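\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Eqs}{\mathcal{S}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\unif}{\stackrel{?}{=}}
\newcommand{\decision}[3]{\par\medskip\noindent\underline{\textbf{#1}}\\
\hspace*{2em}\textbf{Input:} #2\\\hspace*{2em}\textbf{Output:} #3\par}

\title{The Success Probability of Key Substitution Attacks on Cryptographic Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An unforgeable signature scheme may behave arbitrarily on keys made by an intruder. Symbolic models of such key substitutions say whether a protocol has an attack. We ask how likely the best attack is to succeed. We consider bounded executions, given as constraint systems over the signature primitives alone, in which honest signing keys are used only to sign. The \emph{value} of a system is the supremum of the asymptotic success probability over all efficient intruders and all unforgeable schemes with deterministic signing.

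Assuming that one such scheme exists, we prove that finite symbolic models determine the value to any precision. Approximating it and deciding whether it is $1$ are NEXPTIME-complete. Yet for each rational $0<p<1$ it is undecidable whether the value exceeds $p$, even if the intruder's keys serve only to verify genuine signatures of one agent. Finally, the values are exactly the reals of $[0,1]$ that can be approximated from below to $n$ bits in nondeterministic time $2^{O(n)}$. They include $1/e$ and $\pi/4$. The NEXPTIME-hardness and the realisation of these reals use systems in which participants sign with keys received from the intruder.
\end{abstract}

\section{Introduction}

Article 26 of Regulation (EU) No 910/2014 requires of an advanced electronic signature that
\begin{quote}
``it is uniquely linked to the signatory''.
\end{quote}
The standard cryptographic requirement, existential unforgeability under chosen-message attacks~\cite{GMR}, does not provide this link, because it speaks only of honestly generated keys. Blake-Wilson and Menezes~\cite{BWM} showed that in common schemes an intruder can make a new key under which somebody else's signature verifies. This is duplicate signature key selection (DSKS), or key substitution~\cite{MS}. Pornin and Stern~\cite{PS} studied the variant in which the message changes too, under the name of destructive exclusive ownership (DEO). Such behaviour persists in recent post-quantum proposals~\cite{BUFF,ADMSW}.

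\paragraph{Automated analysis of key substitution.}
Chevalier and Kourjieh~\cite{CK07} described DSKS and DEO by equational theories and proved that satisfiability of the resulting constraint systems is decidable. They later extended their method to other theories~\cite{CK09}. Jackson, Cremers, Cohn-Gordon and Sasse~\cite{JCCS} added further behaviours. They also gave a model in which the intruder chooses the result of each verification under a dishonest key, an approach since carried over to aggregate signatures~\cite{HRSJB}. The principle of allowing whatever the assumptions do not forbid also underlies~\cite{BC,CCS}.

These analyses answer yes or no. But an intruder may have to register his key before the signatures that he wants to claim or disown exist. His key is then a bet, and the best bet may win with probability $1/4$ or $2/(3\sqrt3)$. We therefore ask: \emph{what is the best bound on the success probability of an attack that follows from unforgeability?} We call this bound the value of the constraint system.

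Attack probabilities have been studied for protocols that toss coins against a Dolev--Yao intruder~\cite{CSV,CCK}. There, with boundedly many sessions, comparison with a threshold is decidable: secrecy is coNEXPTIME-complete~\cite{CSV}. We know of no study of the probabilities that come from the choice of a key, and they behave differently.

We work with the constraint systems of~\cite{CK07}, which have no pairing or encryption. We require that honest signing keys be used only to sign and that signing be deterministic, and we assume that an unforgeable scheme exists. We prove the following.
\begin{enumerate}
\item The value is the limit of the optima of finite symbolic models, with an explicit error bound (Theorem~\ref{th:models}).
\item Approximating the value, and deciding whether it is $1$, are NEXPTIME-complete (Theorem~\ref{th:nexp}).
\item For each rational $0<p<1$ it is undecidable whether the value exceeds $p$, even when the intruder's keys only verify genuine signatures of one agent (Theorem~\ref{th:undec}).
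\item The values are exactly the reals of $[0,1]$ approximable from below to $n$ bits in nondeterministic time $2^{O(n)}$ (Theorem~\ref{th:values}).
\end{enumerate}
The hardness in (2) and the realisation in (4) use a feature that the syntax of~\cite{CK07} permits: a participant may sign with a key he has received. The schemes that approach the supremum are built for the purpose. Thus the results concern what unforgeability guarantees, and are not attacks on a deployed scheme.

Several tools are borrowed. Our unforgeability axiom is modelled on those of the Bana--Comon approach~\cite{BC}, and averaging over a finite pool goes back to~\cite{KNS}. We use Ramsey's method for universal sentences~\cite{Ramsey}, von Neumann's way of getting fair coins from symmetry~\cite{vN}, Savitch's halving of computations~\cite{Savitch}, and probabilistically checkable proofs~\cite{BFL,BGHSV}. Result (3) is a reduction from a theorem of Hatami and Norine~\cite{HN}. Result (4) is in the spirit of the description of entropies of subshifts in~\cite{HM}. For computability and transcendence of hypergraph Tur\'an densities see~\cite{LL} and its references, and for the coding of densities by digit sequences see~\cite{LLP}.

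\paragraph{Outline.}
Section~\ref{sec:attack} gives an example and Section~\ref{sec:setting} the definitions. Section~\ref{sec:model} introduces the finite models, and Section~\ref{sec:keys} shows how substituted keys can be made to compute. The decision problems are treated in Sections~\ref{sec:dec} and~\ref{sec:undec}, and the set of values in Section~\ref{sec:values}.

\section{An example of attack}\label{sec:attack}

\paragraph{Presentation of the protocol.}
A registrar $R$ collects verification keys. Later an honest agent $b$ signs two fresh serial numbers. The first, $n_1$, stands for a credit and the second, $n_2$, for a debt. The registrar attributes a signed number to each registered key under which it verifies.
$$
\begin{array}{rl}
E\to R:& v\\
b\to R:& n_1,\ \Sig(n_1,\SK(b)),\ n_2,\ \Sig(n_2,\SK(b))
\end{array}
$$
The intruder $E$ knows $\PK(b)$ and wants the credit without the debt:
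$$
\Ver(n_1,\Sig(n_1,\SK(b)),v)=1,\qquad \Ver(n_2,\Sig(n_2,\SK(b)),v)=0 .
$$

If $E$ could register after seeing the signatures, he would apply DSKS to the first one. Here $v$ is chosen before $n_1$ and $n_2$. In an equational theory these are free constants, so if the first verification equals $1$ then, by renaming, so does the second. No attack is found. A model in which the intruder picks verification results finds an attack, but attaches no probability to it.

In a concrete execution, once all keys are fixed, the two verifications are independent and succeed with the same probability $q$. So $E$ wins with probability $q(1-q)\le 1/4$. Unforgeability does not exclude a key that accepts exactly the even messages, and this key attains $1/4$. If there are two debts and $E$ only needs to escape one of them, the optimum becomes $\max_q q(1-q^2)=2/(3\sqrt3)$.

\section{Formal setting}\label{sec:setting}

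\subsection{Basic notions}

We use variables $v$ and two kinds of free constants, \emph{nonces} $n$ and \emph{agents} $a$. Terms are given by
$$
t::= v\mid n\mid 0\mid 1\mid \PK(a)\mid \Sig(t,\SK(a))\mid \Sig(t,t)\mid \Ver(t,t,t).
$$
We write $\Sig_a(t)$ for $\Sig(t,\SK(a))$, and regard $\Sig_a$ as a unary symbol and $\PK(a)$ as a nullary one. Terms are represented with shared subterms.

A \emph{scheme} consists of polynomial-time algorithms $\Gen$, $\Sig$ and $\Ver$, which receive the security parameter $\eta$ in unary. The last two are deterministic and defined on all strings, and $\Ver$ returns a bit. We require $\Ver(x,\Sig(x,sk),pk)=1$ for all $x$ and all outputs $(pk,sk)$ of $\Gen$. The scheme is \emph{secure} if every probabilistic polynomial-time algorithm, given $pk$ and an oracle for $\Sig(\cdot,sk)$, has negligible probability of finding $(x,y)$ with $\Ver(x,y,pk)=1$ and $x$ not queried.

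\emph{Throughout the paper we assume that a secure scheme $(\Gen_0,\Sig_0,\Ver_0)$ exists.} This holds if one-way functions exist~\cite{Goldreich}.

\subsection{Constraint systems and their value}

\begin{definition}[Constraint systems~\cite{CK07}]
A constraint system is a pair $\C=((E_i\rhd v_i)_{1\le i\le l},\Eqs)$. The $v_i$ are distinct variables, $E_1\subseteq\dots\subseteq E_l$ are finite sets of terms, and the variables of $E_i$ are among $v_1,\dots,v_{i-1}$. The set $\Eqs$ consists of finitely many equations between terms with variables among the $v_i$.
\end{definition}

An \emph{intruder} is a probabilistic interactive machine whose running time is polynomial in $\eta$ and in the length of its inputs. In an \emph{execution} of $\C$, each nonce receives a uniform string of $\eta$ bits and each agent a key pair from $\Gen$, all independently. For $i=1,\dots,l$ the intruder receives the strings denoted by $E_i$ and returns a string for $v_i$. He \emph{succeeds} if all equations of $\Eqs$ hold between strings. The special key-building operations of~\cite{CK07} are thus replaced by arbitrary efficient computation.

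\begin{definition}[Value]
The value $\val(\C)$ is the supremum, over all secure schemes and all intruders, of $\limsup_{\eta\to\infty}\Pr[\text{the intruder succeeds}]$.
\end{definition}

\decision{Approximation Problem}{$\C$ and rationals $0\le p<q\le 1$ such that $\val(\C)\notin(p,q)$.}{\textsc{Yes} iff $\val(\C)\ge q$.}
\decision{Value One Problem}{A constraint system $\C$.}{\textsc{Yes} iff $\val(\C)=1$.}
\decision{$p$-Threshold Problem}{A constraint system $\C$.}{\textsc{Yes} iff $\val(\C)>p$.}

\subsection{Two known results}

Let $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$. For finite simple graphs $H$ and $G$, with $G$ nonempty, let $t(H,G)$ be the probability that a uniform map from the vertices of $H$ to those of $G$ sends edges to edges.

\begin{proposition}[\cite{BGHSV}]\label{pr:pcp}
For each $L\in\mathrm{NE}$ there are an integer $c\ge1$ and a polynomial-time oracle machine $V$, using $c|w|$ random bits on input $w$, with the following properties. If $w\in L$, some oracle makes $V$ accept with probability $1$. If $w\notin L$, then $V$ accepts with probability at most $1/2$ for every oracle.
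\end{proposition}

\begin{proposition}[\cite{HN}, Theorem 2.12]\label{pr:hn}
Given graphs $H_1,\dots,H_k$ and integers $z_1,\dots,z_k$, it is undecidable whether $\sum_i z_i\,t(H_i,G)\ge0$ for every graph $G$.
\end{proposition}

\section{Symbolic model for arbitrary key substitutions}\label{sec:model}

A key can react to the value of a nonce, but is not told which role the nonce plays. We express this by running the protocol on all choices of constants from a common pool, with one interpretation of the symbols for all runs.

\subsection{Construction}

Let $\C$ have at most $r$ free constants, where $r\ge1$, and let $N\ge r$. For $i=1,\dots,l$ in turn, replace $v_i$ everywhere by $A_i(t_1,\dots,t_k)$, where $A_i$ is a new symbol and $t_1,\dots,t_k$ enumerate $E_i$. Let $T$ be the set of subterms of the resulting ground system. We still write $\Eqs$ for its equations.

The \emph{pool} consists of nonces $n_1,\dots,n_N$ and agents $a_1,\dots,a_N$. An \emph{assignment} $\theta$ gives distinct indices in $\{1,\dots,N\}$ to the constants of $\C$. It replaces a constant of index $j$ by $n_j$ or $a_j$, according to its kind. The set $T_N$ consists of $0$, $1$, all $n_j$, all $\PK(a_j)$, and the terms of all the sets $T\theta$.

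Let $\approx$ be an equivalence relation on $T_N$, and write $[t]$ for the class of $t$. An \emph{atom} is a nonce of the pool, an agent $a$ of the pool, or a pair $(a,[t])$. We say that the term $n$ \emph{produces} the atom $n$, that $\PK(a)$ produces $a$, and that $\Sig_a(t)$ produces $a$ and $(a,[t])$. Other terms produce nothing.

For an atom $\gamma$, let $D_\gamma$ be the least union of classes with the following property: if $f(t_1,\dots,t_k)\in T_N$ does not produce $\gamma$, where $k\ge0$, and all $t_i$ are in $D_\gamma$, then $f(t_1,\dots,t_k)\in D_\gamma$. These are the terms obtainable without $\gamma$.

\begin{definition}[Models]
The relation $\approx$ is an \emph{$N$-model} if the following hold, all terms ranging over $T_N$.
\begin{description}
\item[(M1)] If $t_i\approx u_i$ for all $i$, then $f(t_1,\dots,t_k)\approx f(u_1,\dots,u_k)$. Moreover $0\not\approx1$, and each term $\Ver(m,s,k)$ is equivalent to $0$ or to $1$.
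\item[(M2)] $n\notin D_n$, $\PK(a)\notin D_a$ and $\Sig_a(t)\notin D_{(a,[t])}$.
\item[(M3)] Let $k\approx\PK(a)$. If $s\approx\Sig_a(m')$ and $m'\approx m$, then $\Ver(m,s,k)\approx1$. If $\Ver(m,s,k)\approx1$, then $s\notin D_{(a,[m])}$.
\end{description}
The \emph{score} of $\approx$ is the fraction of assignments $\theta$ for which all equations of $\Eqs\theta$ hold modulo $\approx$. The largest score of an $N$-model is denoted $\val_N(\C)$.
\end{definition}

Checking these conditions and computing the score take time polynomial in $N^r$ and in the size of $\C$.

\subsection{Properties of the models}

\begin{lemma}[Soundness]\label{lem:sound}
There exists an $N$-model, and $\val(\C)\le\val_N(\C)$.
\end{lemma}
\begin{proof}
Fix a secure scheme and an intruder. Draw nonces and key pairs for the whole pool, and one random tape for the intruder. Since the $E_i$ increase, his $i$-th answer is then a function of the strings in $E_i$. Interpret $A_i$ as this function. Every ground term over the pool now denotes a string, and we let $t\approx u$ when the strings are equal. Each assignment yields a correctly distributed execution, so the expected score is the success probability. It remains to show that $\approx$ is a model except with negligible probability.

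Condition (M1) and the first half of (M3) always hold. By induction on the construction of $D_\gamma$, each $t\in D_\gamma$ denotes the same string as some ground term $t^*$ of depth at most $|T_N|$ that \emph{avoids} $\gamma$. For a nonce or an agent, this means that $\gamma$ does not occur in $t^*$. For $\gamma=(a,[m])$, it means that evaluating $t^*$ never applies $\Sig_a$ to the string of $m$. The number of terms of this depth does not depend on $\eta$, so we may treat each choice of terms separately.

A term avoiding $n$ is independent of $n$, and equals it with probability at most $2^{-\eta}$. A term avoiding $a$ equals $\PK(a)$ with probability at most $\max_x\Pr[pk=x]$. The square of this number is at most the probability that two runs of $\Gen$ give the same public key. That probability is negligible, since a forger can run $\Gen$ and sign with the secret key obtained.

Suppose that the last part of (M2) or of (M3) fails. Then some $s\in D_{(a,[m])}$ denotes a valid signature of $m$ under the key of $a$. We also have $m\in D_{(a,[m])}$, because a smallest term of $[m]$ has no subterm producing $(a,[m])$. Consider the forger that takes its challenge key as $\PK(a)$, draws everything else itself, and evaluates $m^*$ and $s^*$ with its signing oracle. It obtains a valid signature on a message that it has not queried. So this event is negligible too.\qed
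\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
$\val(\C)\ge\val_N(\C)-r^2/(2N)$.
\end{lemma}
\begin{proof}
Fix an $N$-model. By (M1) it defines a finite partial \emph{table}, with entries $f([t_1],\dots,[t_k])=[f(t_1,\dots,t_k)]$. Put $\supp[t]=\{\gamma: t\notin D_\gamma\}$. By the definition of $D_\gamma$,
\begin{equation}\label{eq:supp}
\supp[f(t_1,\dots,t_k)]\subseteq\bigcup_i\supp[t_i]\ \cup\ \{\text{atoms produced by }f(t_1,\dots,t_k)\}.
\end{equation}
With (M2) this gives $\supp[0]=\supp[1]=\emptyset$, $\supp[n]=\{n\}$, $\supp[\PK(a)]=\{a\}$ and $(a,[t])\in\supp[\Sig_a(t)]$. Hence the classes of $0$, $1$, the nonces and the public keys are pairwise distinct and contain no term $\Sig_a(t)$. Call these classes \emph{basic}.

\emph{Formats.} Tagged tuples are encoded as strings longer than $\eta$, and we take $\eta\ge2$. The \emph{colour} of an $\eta$-bit string is its residue in $\{1,\dots,N\}$ modulo $N$. The new key generator draws $(pk_0,sk_0)$ from $\Gen_0$ and the colour $j$ of a random string. It returns $(\mathsf{pub},j,pk_0)$ and $(\mathsf{sec},j,pk_0,sk_0)$.

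Some strings have a class, and \emph{carry} strings as \emph{contents} of atoms:
\begin{itemize}
\item the bits $0$ and $1$ have classes $[0]$ and $[1]$ and carry nothing;
\item an $\eta$-bit string of colour $j$ has class $[n_j]$ and carries itself as the content of $n_j$;
\item a key $(\mathsf{pub},j,pk_0)$ has class $[\PK(a_j)]$ and carries itself as the content of $a_j$;
\item a \emph{packet} $(\mathsf{pkt},c,\Lambda)$ carries the list $\Lambda$ of pairs (atom, content). Here $c$ is a non-basic class, which is the class of the packet, or $c=\bot$ and the packet has no class.
\end{itemize}
Given a content for each atom of $\supp c$, the \emph{code} of a class $c$ is the corresponding bit, nonce content or key content if $c$ is basic. Otherwise it is the packet of class $c$ listing these contents in a fixed order. To \emph{assemble} $c$ from a set of pairs is to return this code. Assembly fails unless the set gives exactly one content to each atom of $\supp c$.

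\emph{Algorithms.} The intruder's functions $A_i$, signing with a key not of the form $(\mathsf{sec},j,pk_0,sk_0)$, and verification with a key not of the form $(\mathsf{pub},j,pk_0)$ all work in the same way. They look up the classes of their arguments in the table and assemble the result from what the arguments carry. They return $0$ if any of this fails.

To sign $x$ with $(\mathsf{sec},j,pk_0,sk_0)$, compute $\sigma=\Sig_0(x,sk_0)$. If $x$ has a class $c$ and the table has an entry $\Sig_{a_j}(c)$, assemble this entry. Use for this what $x$ carries, the public key as the content of $a_j$, and $\sigma$ as the content of $(a_j,c)$. If any of this fails, return a packet without class that carries $\sigma$, as the content of some fixed atom.

Verification of $(x,y)$ with $(\mathsf{pub},j,pk_0)$ returns $1$ iff two conditions hold: $y$ carries some $\sigma$ with $\Ver_0(x,\sigma,pk_0)=1$, and the table does not give $[0]$ for the classes of the three arguments.

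A signature of $x$ always carries $\Sig_0(x,sk_0)$, and by (M3) the table does not reject it. So the scheme is correct. A signing query is simulated by one query to $\Sig_0$ on the same message, and a forgery carries a forgery for the base scheme. So the scheme is secure.

\emph{Executions.} Up to a negligible error, the colours of the constants of $\C$ are independent and uniform. They are then distinct with probability at least $1-r^2/(2N)$, in which case they form a uniform assignment $\theta$. Take the actual nonces and public keys as contents of their atoms. We show by induction on the size of $t\in T$ that $t$ evaluates to the code of $[t\theta]$. Along the way we fix the content of $(a,c)$ when a term producing it is first met: it is the base signature by $a$ of the code of $c$.

The claim is clear for nullary symbols other than the $A_i$. For $A_i$, for both kinds of signing, and for verification with a key whose class is no $[\PK(a)]$, the table has an entry, and assembly succeeds by~\eqref{eq:supp}. Note here that no code is a secret key. There remains $\Ver(m,s,k)\in T\theta$ with $k\approx\PK(a)$. If the table gives $[0]$, the algorithm returns $0$. If it gives $[1]$, then $(a,[m])\in\supp[s]$ by (M3). The code of $[s]$ then carries the required base signature, and the algorithm returns $1$.

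Thus the intruder succeeds whenever $\Eqs\theta$ holds in the model.\qed
\end{proof}

The two lemmas give our first result.

\begin{theorem}\label{th:models}
If $\C$ has at most $r$ free constants and $N\ge r\ge1$, then
$$\val_N(\C)-\frac{r^2}{2N}\ \le\ \val(\C)\ \le\ \val_N(\C).$$
\end{theorem}

\section{Computing with substituted keys}\label{sec:keys}

A system is \emph{blind} if it has a single agent $b$ and every $E_i$ is $\{\PK(b)\}$. For a variable or a string $v$ we write
$$
v[t,u]=\Ver(t,\Sig_b(u),v),\qquad v(t_1,\dots,t_k)=\Sig(t_k,\dots\Sig(t_1,v)\dots),
$$
the latter being $v$ itself when $k=0$. A term is \emph{pure} if it is built from nonces, $0$ and $1$ by the operations $v[\cdot,\cdot]$. A blind system is pure if both sides of its equations are. In a pure system the intruder's keys do nothing but verify genuine signatures of $b$, as in Section~\ref{sec:attack}.

A \emph{context} for a blind system is a choice of the scheme, the intruder, $\eta$, the key pair of $b$ and the intruder's tape. In a context, each $v[\cdot,\cdot]$ is a fixed Boolean function and each $v(\cdots)$ is a fixed function on strings, while the nonces are still uniform and independent. Conversely, these functions can be prescribed.

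\begin{lemma}[Programming]\label{lem:program}
Consider finitely many polynomial-time predicates $g(x,y)$ and polynomial-time functions $f(x_1,\dots,x_k)$. There are a secure scheme and fixed strings $k_g$, $k_f$ such that $k_g[x,y]=g(x,y)$ and $k_f(x_1,\dots,x_k)=f(x_1,\dots,x_k)$.
\end{lemma}
\begin{proof}
Tag the keys of the base scheme as honest. With such keys, sign $y$ as $(y,\Sig_0(y,sk_0))$ and verify the second component. This is secure whatever happens on other keys. Let $k_g$ be a tagged name of $g$, and put $\Ver(x,(y,\sigma),k_g)=g(x,y)$. Signing $x$ with the key $(\mathsf{fun},f,x_1,\dots,x_j)$ returns $(\mathsf{fun},f,x_1,\dots,x_j,x)$ if $j+1<k$, and $f(x_1,\dots,x_j,x)$ if $j+1=k$. Take $k_f=(\mathsf{fun},f)$, or the constant $f$ itself if $k=0$. All remaining cases return $0$.\qed
\end{proof}

\paragraph{Gates.}
Take a variable $v_g$ with the equations $v_g[0,0]\unif1$, $v_g[0,1]\unif1$, $v_g[1,0]\unif1$ and $v_g[1,1]\unif0$. In a context where they hold, $v_g[\cdot,\cdot]$ is a NAND gate on bits. In any other context the intruder fails. We can therefore express a Boolean circuit over bit-valued terms by a term of proportional size.

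\paragraph{Dice.}
Take a variable $v_<$ and $Q\ge2$ new nonces $n'_1,\dots,n'_Q$. Say that $i$ \emph{wins} if $v_<[n'_i,n'_j]=1$ for all $j\ne i$. The die \emph{shows} $i$ if $i$ is the only winner, and is \emph{void} if it shows nothing. By symmetry, in every context the $Q$ faces are equally likely, so each has probability at most $1/Q$. If $v_<$ is programmed as the lexicographic order, the die is void with negligible probability. Our circuits always reject void dice.

\begin{lemma}[Payoffs]\label{lem:payoff}
Take a blind system with equations $\Eqs_0$, terms $t_1,\dots,t_k$ of the form $v[t,u]$, and a map $P:\{0,1\}^k\to[0,1]\cap\mathbb{Q}$. One can effectively add variables $v_g,v_<$ and equations so that, in every context, the success probability is at most
$$\mathbb{E}\big[\mathbf{1}_{\Eqs_0\text{ holds}}\cdot P(t_1,\dots,t_k)\big].$$
Equality holds up to a negligible error when $v_g$ and $v_<$ are programmed as above. If $\Eqs_0$ and the $t_i$ are pure, so is the new system.
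\end{lemma}
\begin{proof}
Let $Q\ge2$ be a common denominator of the values of $P$. Add the gate equations and a die with $Q$ faces. Add one equation stating that the die shows a number at most $Q\cdot P(t_1,\dots,t_k)$. In each context the die is independent of $\Eqs_0$ and of the $t_i$, which gives the claim.\qed
\end{proof}

\section{Decidability of approximation and of value one}\label{sec:dec}

\begin{theorem}\label{th:nexp}
The Approximation Problem and the Value One Problem are NEXPTIME-complete. It is already NEXPTIME-hard to distinguish blind systems of value $1$ from blind systems of value at most $1/2$.
\end{theorem}
\begin{proof}
\emph{Approximation.} Take $N=\lceil r^2/(q-p)\rceil$ and guess an $N$-model of score at least $q$. By Theorem~\ref{th:models}, one exists if $\val(\C)\ge q$ and none exists if $\val(\C)\le p$.

\emph{Value one.} By Theorem~\ref{th:models}, if $\val(\C)=1$ then there are models of score $1$ for all $N\ge r$. Conversely, such models for all large $N$ give $\val(\C)=1$.

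An \emph{annotation} of $\approx$ is a family of subsets $D'_n$, $D'_a$, $D'_{a,t}$ of $T_N$. They must have the closure properties that define $D_n$, $D_a$, $D_{(a,[t])}$, and satisfy (M2) and (M3) in their place, but need not be minimal. The conditions on the $D_\gamma$ only forbid memberships. So a relation satisfying (M1) is a model iff it has an annotation.

Being an annotated model of score $1$ is a conjunction of requirements. Each is a Boolean combination of \emph{facts} of the forms $t\approx u$ and $u\in D'_{\ast}$. Each concerns either one assignment, or at most three terms of $T_N$, their subterms and one agent. It therefore involves at most $J=3r+1$ indices. Restricting to a set of at least $r$ indices preserves the requirements. Call an annotated model \emph{uniform} if the truth of a fact is unchanged by order-preserving renaming of its indices.

Suppose that $\val(\C)=1$, and take an annotated model of score $1$ with $N$ large. Colour each set of $J$ indices by the restriction to that set, renumbered in increasing order. Ramsey's theorem gives a set of $2J$ indices whose $J$-subsets all have the same colour. Every subset of its first $J$ elements is an initial segment of one of these $J$-subsets. Hence the restriction to the first $J$ elements is uniform.

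Conversely, a uniform annotated $J$-model of score $1$ extends to any $N\ge J$: decide each fact by the order type of its indices. Each requirement involves at most $J$ indices, so it still holds. Therefore $\val(\C)=1$ iff there is a uniform annotated $J$-model of score $1$. Such an object can be guessed and checked in exponential time.

\emph{Hardness.} By padding, NE contains a NEXPTIME-hard language $L$. Let $V$ be given by Proposition~\ref{pr:pcp}. On input $w$, write $V$ as a circuit of polynomial size with oracle gates, padding all queries to the same length. Use dice with two faces as its random bits. Answer a query with address wires $t_1,\dots,t_k$ by the term $v[v'(t_1,\dots,t_k),0]$, with the same $v,v'$ for all queries. Require the output to be $1$.

Each context fixes one oracle, and each string of random bits has probability at most $2^{-c|w|}$. So the value is at most $1/2$ if $w\notin L$. If $w\in L$, the relevant part of a correct oracle is a finite table, and Lemma~\ref{lem:program} gives value $1$.\qed
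\end{proof}

\section{Undecidability of thresholds}\label{sec:undec}

\begin{theorem}\label{th:undec}
For every rational $0<p<1$, the $p$-Threshold Problem is undecidable, even for pure systems.
\end{theorem}
\begin{proof}
Take an instance of Proposition~\ref{pr:hn}, with the vertices of every $H_i$ in $\{1,\dots,h\}$. Use one variable $v$ and nonces $n_1,\dots,n_h$. Let $X_i$ be $1$ if $v[n_j,n_{j'}]=v[n_{j'},n_j]=1$ for every edge $jj'$ of $H_i$, and $0$ otherwise. Put
$$
P=p-\varepsilon\sum_i z_iX_i,\qquad \varepsilon=\frac{\min(p,1-p)}{1+\sum_i|z_i|},\qquad I=\inf_G\sum_iz_i\,t(H_i,G).
$$
Lemma~\ref{lem:payoff}, with $\Eqs_0=\emptyset$, turns $P$ into a pure system $\C$. We claim that $\val(\C)=p-\varepsilon I$.

A context defines a simple graph $G$ on $\{0,1\}^\eta$, in which distinct $x,y$ are adjacent iff $v[x,y]=v[y,x]=1$. The nonces are distinct except with probability at most $h^2 2^{-\eta}$, so $|\mathbb{E}X_i-t(H_i,G)|\le h^22^{-\eta}$. Hence $\val(\C)\le p-\varepsilon I$.

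Conversely, given a graph $G$ on $\{0,\dots,g-1\}$, program $v[x,y]$ as adjacency of the residues of $x$ and $y$ modulo $g$. Then $\mathbb{E}X_i$ tends to $t(H_i,G)$, which proves the claim. Thus $\val(\C)>p$ iff the inequality of Proposition~\ref{pr:hn} fails for some graph.\qed
\end{proof}

\begin{corollary}
No sound proof system with recursively enumerable theorems proves all true statements of the form $\val(\C)\le1/2$, even for pure $\C$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:models}, the systems with $\val(\C)>1/2$ are recursively enumerable. Such a proof system would therefore decide the $1/2$-Threshold Problem for pure systems.\qed
\end{proof}

\section{Characterisation of the values}\label{sec:values}

For a binary word $w$ let $0.w=\sum_iw_i2^{-i}$.

\begin{definition}
A real $\alpha\in[0,1]$ is \emph{NE-approximable} if there is $L\in\mathrm{NE}$ such that, for every binary word $w$,
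$$
0.w\le\alpha-2^{-|w|}\ \Longrightarrow\ w\in L\ \Longrightarrow\ 0.w\le\alpha .
$$
\end{definition}

This covers every real of $[0,1]$ computable within $2^{-n}$ in time $2^{O(n)}$, such as the algebraic numbers of this interval, $1/e$ and $\pi/4$.

\begin{theorem}\label{th:values}
A real of $[0,1]$ is the value of a constraint system iff it is NE-approximable. In that case it is the value of a blind system.
\end{theorem}

Necessity follows from Theorem~\ref{th:models}. Let $L$ consist of the words $w$ such that $\val_N(\C)\ge0.w+2^{-|w|}$ for $N=r^22^{|w|}$. Both implications hold. For fixed $\C$, a model is guessed and checked in time polynomial in $N$, so $L\in\mathrm{NE}$.

We prove sufficiency in four steps. The idea is that the intruder chooses the digits of his own reward. A quadratic penalty makes him spread probability over a binary tree. Nodes sampled at depth $k$ then supply the random bits with which we check his proof that the first $k$ digits are not too large.

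\subsection{First step: reduction to tests on algebras}

A \emph{test} has finitely many function symbols and variables $x_1,\dots,x_h$. It is a rational-valued function $\Phi$ of the truth values of finitely many equations between terms over these. For a countable algebra $\Alg$ and a probability distribution $\nu$ on it, $\Phi(\Alg,\nu)$ denotes the expectation of $\Phi$ when the $x_i$ are drawn independently from $\nu$. The \emph{optimum} of $\Phi$ is the supremum of these expectations.

\begin{lemma}\label{lem:test}
If $0\le\Phi\le1$, the optimum of $\Phi$ is the value of a blind system.
\end{lemma}
\begin{proof}
Translate each symbol $f$ by an operation $v_f(\cdots)$, and $x_i$ by $v_\nu(n_i)$. For each equation $t=u$ of the test, put in $\Eqs_0$ the equations
$$
v_=[t,t]\unif1,\qquad v_s(1,t,u)\unif t,\qquad v_s(v_=[t,u],t,u)\unif u .
$$
Suppose that they hold. If $t=u$, the first gives $v_=[t,u]=1$. If $v_=[t,u]=1$, the other two give $t=u$. So the bits $v_=[t,u]$ are the truth values of the equations. Apply Lemma~\ref{lem:payoff} to these bits, with $P=\Phi$.

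Each context defines an algebra on the set of all strings, and the distribution of $v_\nu(n)$ on it. Hence the value is at most the optimum.

Conversely, take any $(\Alg,\nu)$. At an arbitrarily small cost we may assume that $\nu$ has finite support and rational weights. The test then evaluates only finitely many entries of the operations of $\Alg$. Code the elements as strings and program the $v_f$ by these finite tables. Program $v_\nu$ to sample $\nu$ from the residue of a nonce modulo a common denominator. Program $v_=$ as equality, and $v_s(z,x,y)$ as $x$ if $z=1$ and $y$ otherwise. Then $\Eqs_0$ always holds, and the success probability tends to $\Phi(\Alg,\nu)$.\qed
\end{proof}

Tests may use symbols with values in a finite set $\{0,\dots,k\}$. Such a symbol is an ordinary one whose result is compared with $k$ new constants. Its value is the index of the first match, or $0$ if there is none.

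\paragraph{Parameters.}
The systems with $\Eqs=\{0\unif1\}$ and $\Eqs=\emptyset$ have values $0$ and $1$. So let $0<\alpha<1$ be NE-approximable by $L$, and take $V$ and $c$ from Proposition~\ref{pr:pcp}. Let $m=4c$ and $W=\{0,1\}^*\cup\{2\}^*$. Choose rationals $\rho$ and $\mu>0$ with
$$
0.45<\rho<0.5,\qquad (2\rho)^m\ge\tfrac12,\qquad 4\mu\sum_{w\in W}\rho^{|w|}\le1 .
$$
Define the rationals
$$
\lambda=\rho^2\in(\tfrac15,\tfrac14),\qquad \delta=\tfrac1{48},\qquad \kappa=\mu^2\sum_{w\in W}\lambda^{|w|},\qquad M=(2/\mu)^{m+1}.
$$
Choose a rational $\tau>0$ with $2\tau(M+3)\le\min(\alpha,1-\alpha)$. Finally choose a rational $q$ such that the increasing affine map
$$\xi(s)=q+\tau(\kappa+\mu^2\delta s)$$
takes the value $\alpha$ at some $\beta\in[\frac12,1)$. Since $0\le\kappa+\mu^2\delta\beta\le1$, we have $\alpha-\tau\le q\le\alpha$.

We shall build a test $\Phi$ with $|\Phi|\le M+3$ and optimum $\kappa+\mu^2\delta\beta$. Then $q+\tau\Phi$ takes its values in $[0,1]$ and has optimum $\alpha$, so Lemma~\ref{lem:test} gives the theorem.

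\subsection{Second step: forcing a distribution}

Take a constant $e$ and unary symbols $\up,s_0,s_1,s_2$. Take also a \emph{label} $\ell(x)\in\{0,1,2\}$ and a \emph{digit} $d(x)\in\{0,\dots,8\}$. An element $x$ is \emph{attached} if
\begin{itemize}
\item $x\ne e$ and $x=s_{\ell(x)}(\up(x))$; and
\item either $\up(x)=e$, or the labels of $x$ and $\up(x)$ are both equal to $2$ or both different from $2$.
\end{itemize}
In any algebra we define \emph{nodes} $x_w$ for some of the words $w\in W$. The node of the empty word is $e$. Suppose that $x_w$ exists, that $wi\in W$, and that $y=s_i(x_w)$ is attached with $\up(y)=x_w$ and $\ell(y)=i$. Then $x_{wi}=y$. Otherwise $x_{wi}$ does not exist. The word $w$ can be read from $x_w$ by following $\up$ until $e$, so distinct words have distinct nodes. The attached elements $y$ with $\up(y)=x_w$ are exactly the existing nodes $x_{wi}$.

Every algebra also defines digits $d_k=d(s_2^k(e))$ for $k\ge1$, and sums
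$$\sigma_k=\sum_{1\le j\le k}d_j\lambda^j\qquad(0\le k\le\infty).$$
Put $\omega(e)=1$. For attached $y$, put $\omega(y)=1/(1+\delta d(y))$ if $\ell(y)=2$, and $\omega(y)=1$ otherwise. Put $\omega(y)=0$ for all other $y$. Writing $\langle\cdot\rangle$ for the truth value of a condition, we define the test
\begin{align*}
\Phi_0={}&2\mu\langle x=e\rangle-\omega(x)\langle x=x'\rangle+2\rho\,\omega(x)\langle x'\text{ attached},\ \up(x')=x\rangle\\
&-\rho^2\omega(\up(x))\langle x,x'\text{ attached},\ \up(x)=\up(x')\rangle .
\end{align*}
Since $\mu\le\frac14$, we have $|\Phi_0|\le3$.

A \emph{word algebra} has universe $\{0,1,2\}^*$. In it $e$ is the empty word and $s_i$ appends $i$. The operation $\up$ deletes the last letter and fixes $e$, and $\ell$ returns the last letter of a nonempty word. Its digits can be chosen freely.

\begin{lemma}\label{lem:force}
For every $(\Alg,\nu)$ there are reals $u_w$, with $u_w\le\nu(x_w)$ if $x_w$ exists and $u_w=0$ otherwise, such that
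$$
\Phi_0(\Alg,\nu)\le\kappa+\mu^2\delta\sigma_\infty-\sum_{w\in\{0,1\}^*}(u_w-\mu\rho^{|w|})^2 .
$$
On every word algebra some $\nu$ gives $\Phi_0(\Alg,\nu)=\kappa+\mu^2\delta\sigma_\infty$.
\end{lemma}
\begin{proof}
Let $u(y)=\nu(y)-\rho\,\nu\{x\text{ attached}:\up(x)=y\}$. Expanding the squares shows that
$$\Phi_0(\Alg,\nu)=2\mu\,\nu(e)-\sum_y\omega(y)u(y)^2 .$$
Put $\nu_w=\nu(x_w)$ and $u_w=u(x_w)$, both being $0$ if $x_w$ does not exist. Then $u_w=\nu_w-\rho\sum_{wi\in W}\nu_{wi}$ for all $w\in W$. Telescoping the absolutely convergent sum gives $\nu(e)=\sum_w\rho^{|w|}u_w$.

Let $\omega_w=1/(1+\delta d_k)$ if $w$ consists of $k\ge1$ letters $2$, and $\omega_w=1$ if $w$ is binary. Dropping the elements $y$ that are not nodes, we get
\begin{align*}
\Phi_0(\Alg,\nu)&\le\sum_{w\in W}\big(2\mu\rho^{|w|}u_w-\omega_wu_w^2\big)\\
&=\sum_{w\in W}\frac{\mu^2\lambda^{|w|}}{\omega_w}-\sum_{w\in W}\omega_w\Big(u_w-\frac{\mu\rho^{|w|}}{\omega_w}\Big)^2 .
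\end{align*}
The first sum on the last line is $\kappa+\mu^2\delta\sigma_\infty$. This proves the inequality.

In a word algebra, set $u^*_w=\mu\rho^{|w|}/\omega_w\le2\mu\rho^{|w|}$ and, for $w\in W$,
$$\nu(w)=\sum_{w':\,ww'\in W}\rho^{|w'|}u^*_{ww'} .$$
These weights sum to at most $2\sum_wu^*_w\le1$. Put the remaining mass on the word $02$, which is not attached. Then $u(w)=u_w^*$ on $W$, and $\omega(y)u(y)^2=0$ outside $W$. So equality holds.\qed
\end{proof}

\subsection{Third step: checking the digits}

We first define the \emph{intended digits}, by $d_k=\lfloor(\beta-\sigma_{k-1})/\lambda^k\rfloor-1$. Since $\frac12\le\beta<1$ and $\frac15<\lambda<\frac14$, induction gives $0\le d_k\le8$ and
$$\lambda^k\le\beta-\sigma_k<2\lambda^k\qquad(k\ge1).$$
For these digits $\sigma_\infty=\beta$. As $\lambda>1/16$, we can fix $k_0\ge1$ such that they satisfy
\begin{equation}\label{eq:margin}
\xi(\sigma_k)\le\alpha-2\cdot2^{-4k}\qquad(k\ge k_0).
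\end{equation}

A \emph{program} has finitely many states and registers. A \emph{configuration} in an algebra is a state together with an element for each register. A step inspects the state and finitely many equations between terms over the registers. It chooses accordingly a new state, and a term for the new content of each register. Accepting and rejecting configurations are left unchanged. For fixed $K$, the statement that one configuration leads to another in $K$ steps is a Boolean combination of equations.

A program can keep a stack in a register. The empty stack is $e$, the top is read by $\ell$, and it is removed by $\up$. To push $i$ on $x$, the program computes $y=s_i(x)$ and rejects unless $y\ne e$, $\up(y)=x$ and $\ell(y)=i$. With stacks it simulates Turing machines. In any algebra the simulation is faithful unless it rejects at a push, and in a word algebra no push is rejected.

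Add a symbol $\Pi(x)\in\{0,1\}$. Consider the following program, with inputs $\bar y=(y_1,\dots,y_m)$.
\begin{enumerate}
\item While $y_1\ne e$, record the labels of all the $y_i$ modulo $2$, and replace each $y_i$ by $\up(y_i)$. Let $k$ be the number of rounds, so that $mk$ bits are recorded.
\item Read $d_1,\dots,d_k$ by iterating $s_2$ from $e$, and compute $\sigma_k$.
\item If $k<k_0$, accept iff $\sigma_k\le\beta$. This is a lookup in a finite table.
\item Otherwise let $w$ be the least binary word of length $4k$ with $0.w\ge\xi(\sigma_k)$, and reject if there is none. Run $V$ on $w$, with the $mk=c|w|$ recorded bits as its random bits, and return its verdict. To answer a query, encode it together with $w$ as a binary word. Apply the corresponding sequence of $s_0,s_1$ to $e$, and then apply $\Pi$.
\end{enumerate}

\begin{lemma}\label{lem:digits}
\emph{(a)} There is a constant $K$ such that, in the word algebra with the intended digits and a suitable $\Pi$, the program accepts every $\bar y$ within $K2^{|y_1|}$ steps.

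\emph{(b)} Consider an algebra in which $\sigma_k>\beta$ and the nodes of all binary words of length $k$ exist. Then the program accepts at most half of the $m$-tuples of these nodes.
\end{lemma}
\begin{proof}
(a) Here $k=|y_1|$, and the running time is polynomial in $k$. If $k<k_0$ the program accepts, because $\sigma_k\le\beta$. Otherwise $\xi(\sigma_k)\ge q\ge0$, and~\eqref{eq:margin} shows that $w$ exists and that $0.w\le\alpha-2^{-|w|}$. So $w\in L$. Let $\Pi$ encode a correct oracle for each word of $L$.

(b) The case $k<k_0$ is clear. Otherwise the word $w$, if it exists, is the same for all tuples. It satisfies $0.w\ge\xi(\sigma_k)>\alpha$, so $w\notin L$. The answer to a query does not depend on the tuple either, because its element is rebuilt from $e$. The tuples correspond bijectively to the strings of $mk$ random bits. Proposition~\ref{pr:pcp} gives the bound.\qed
\end{proof}

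\subsection{Fourth step: from programs to tests}

A test cannot run the program, but it can inspect one piece of a claimed run. Add symbols $\In(\bar y,z)$ and $\Out(\bar y,z)$ whose values are configurations; each stands for a tuple of symbols. Add one more symbol $h(\bar y,z)$. We omit the argument $\bar y$. Let $\Fail(\bar y,z)$ state that one of the following conditions is violated.
\begin{itemize}
\item If $z=e$, then $\In(z)$ is the initial configuration on $\bar y$, $\Out(z)$ is accepting, and $h(z)=y_1$.
\item If $h(z)=e$, then $\In(z)$ leads to $\Out(z)$ in $K$ steps.
\item If $h(z)\ne e$, then $h(s_0(z))=h(s_1(z))=\up(h(z))$ and
$$\In(s_0(z))=\In(z),\quad \Out(s_0(z))=\In(s_1(z)),\quad \Out(s_1(z))=\Out(z).$$
\end{itemize}
This is a Boolean combination of equations. Our test is
$$\Phi=\Phi_0-M\langle\Fail(\bar y,z)\rangle ,$$
with variables $x,x',y_1,\dots,y_m,z$. It satisfies $|\Phi|\le M+3$, so the next lemma completes the proof of Theorem~\ref{th:values}.

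\begin{lemma}
The optimum of $\Phi$ is $\kappa+\mu^2\delta\beta$.
\end{lemma}
\begin{proof}
Take the word algebra of Lemma~\ref{lem:digits}(a), and fix $\bar y$ with $|y_1|=k$. A binary word $z$ of length at most $k$ names a dyadic subinterval of $[0,K2^k]$. Let $\In(z)$ and $\Out(z)$ be the configurations of the run at the two ends of this interval, and let $h(z)=\up^{|z|}(y_1)$. For every other $z$, let $h(z)=e$ and let $\In(z)=\Out(z)$ be an accepting configuration. Then $\Fail$ never holds. By Lemma~\ref{lem:force}, some $\nu$ gives the expectation $\kappa+\mu^2\delta\beta$.

Suppose now that some $(\Alg,\nu)$ gives more. By Lemma~\ref{lem:force},
\begin{equation}\label{eq:excess}
\sum_{w\in\{0,1\}^*}(u_w-\mu\rho^{|w|})^2+M\Pr[\Fail]<\mu^2\delta(\sigma_\infty-\beta).
\end{equation}
In particular $\sigma_\infty>\beta$. Let $k\ge1$ be least with $\sigma_k>\beta$. Then
$$\sigma_\infty-\beta\le\sigma_\infty-\sigma_{k-1}\le\frac{8\lambda^k}{1-\lambda}\le12\lambda^k,$$
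so the right-hand side of~\eqref{eq:excess} is at most $\mu^2\lambda^k/4=(\mu\rho^k/2)^2$. For each binary $w$ with $|w|\le k$ it follows that $u_w>\mu\rho^k/2$. Hence $x_w$ exists and $\nu(x_w)>\mu\rho^k/2$.

Let $\bar y$ be a tuple of nodes of binary words of length $k$. Suppose that $\Fail(\bar y,x_w)$ is false for all binary $w$ with $|w|\le k$. Then $h(x_w)=\up^{|w|}(y_1)$, which equals $e$ exactly when $|w|=k$. By downward induction on $|w|$, the configuration $\In(x_w)$ leads to $\Out(x_w)$ in $K2^{k-|w|}$ steps. Taking $w$ empty, we see that the program accepts $\bar y$.

By Lemma~\ref{lem:digits}(b), at least half of the $2^{mk}$ tuples are not accepted. Each of them thus satisfies $\Fail(\bar y,x_w)$ for some binary $w$ with $|w|\le k$. Therefore
$$
M\Pr[\Fail]\ \ge\ M\cdot\frac{2^{mk}}2\Big(\frac{\mu\rho^k}2\Big)^{m+1}=\frac{(2\rho)^{mk}\rho^k}2\ \ge\ \frac{2^{-k}\rho^k}2\ \ge\ \frac{\lambda^k}2 .
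$$
This exceeds $\mu^2\lambda^k/4$, which contradicts~\eqref{eq:excess}.\qed
\end{proof}

\section{Conclusion}

For bounded executions over the signature primitives, the best bound that unforgeability gives against substituted keys can be computed to any precision. Whether it is $1$ is decidable, but whether it exceeds a given rational strictly between $0$ and $1$ is not. The only restriction on the number itself is the complexity of approximating it.

Two questions remain open. Theorem~\ref{th:models} does not cover pairing or encryption, and it would be useful to extend it to them. Also, the realisation in Theorem~\ref{th:values} uses substituted signing keys, and we have not determined which reals are the values of pure systems.

\end{document}
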